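\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}

\title{Random geometric graphs with heavy-tailed coordinates:\\ how far the detection threshold is universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample $n$ points in $\R^d$ whose coordinates are independent copies of a standardized variable $\xi$ with a finite moment of some order above two. Join each pair with probability $K(d^{-s}\ip{x_i}{x_j})$. We ask for which $\xi$ this graph becomes indistinguishable from an Erd\H{o}s--R\'enyi graph at the same dimension as its spherical counterpart.

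Let $s=1$, and let $K$ be $C^2$ with bounded derivatives, bounded away from $0$ and $1$, with $K'(0)K''(0)\ne0$. We show that the threshold $n^{3/4}$ of Mao, Wu and Xu holds if and only if $\PP[|\xi|>t]=O(t^{-7/2}(\log t)^{7/8})$. For $s=1/2$ and a step kernel with limiting edge density other than $1/2$, the threshold $n^3$ holds if and only if $\PP[|\xi|>t]=O(t^{-16/5}(\log t)^{4/5})$. Smooth kernels at intermediate scalings interpolate between these exponents. For heavier power-law tails, we find the new threshold and the limiting total variation at criticality. The lower bound for smooth kernels removes the dependence between edges one latent coordinate at a time.
\end{abstract}

\section{Introduction}

\subsection{Problem setup}

\paragraph{Random geometric graph}
Throughout, $\xi$ has a fixed law, possibly discrete or asymmetric, with
\[
\E\xi=0,\qquad \E\xi^2=1,\qquad \E|\xi|^{2+\epsilon}<\infty\ \text{ for some }\epsilon>0 .
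\]
The latent points $x_1,\dots,x_n\in\R^d$ are the rows of a matrix $(x_{ik})$ of independent copies of $\xi$. Fix $s\in[1/2,1]$ and put $\theta=d^{-s}$. Given the points, the edges $A_{ij}$ are independent and present with probabilities $K(\theta\ip{x_i}{x_j})$. The kernel $K$ is fixed and belongs to one of two settings, where $Z\sim N(0,1)$.
\begin{itemize}
\item[(S)] $1/2<s\le1$, and $K:\R\to[c_0,1-c_0]$ is $C^2$ with $K',K''$ bounded and $c_0>0$.
\item[(H)] $s=1/2$, and $K:\R\to[0,1]$ has bounded variation, with $0<\E K(Z)<1$.
\end{itemize}
Setting (H) contains the hard random geometric graph (RGG), $K(t)=\one\{t\ge t_0\}$.

\paragraph{Detection problem}
Let $P$ be the law of the graph, $p$ its edge density, $Q=G(n,p)$, and $\TV=\TV(P,Q)$. As $n,d\to\infty$, we call $d_*$ the critical dimension if $\TV\to1$ for $d\ll d_*$ and $\TV\to0$ for $d\gg d_*$.

For points uniform on the sphere, Bubeck, Ding, Eldan and R\'acz \cite{BDER} proved $d_*=n^3$ for the dense hard RGG. Mao, Wu and Xu \cite{MWX} proved $d_*=n^{3/4}$ for smooth kernels with $K'(0)\neq0$. They also obtained $d_*=n^{3/4}r^{3/2}$ for a class of kernels scaled by a growing factor $r\le d^{1/12-\epsilon}$; in our notation $r=\theta d$. The spherical theory has since been extended to cusps and flat kernels \cite{HL}, polynomial kernels depending on $d$ \cite{Luo}, sparse graphs \cite{DMSWX}, and the critical window \cite{MW}.

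Mao, Wu and Xu also discuss \emph{source universality}, the question of whether these thresholds depend on the law of the points. Their Theorem~6 gives non-detection at $d\gg n^3$ for kernels of bounded variation and i.i.d.\ subgaussian coordinates. Earlier results cover log-concave coordinates up to logarithmic factors \cite{BG}, and the Hamming cube \cite{BB}. For smooth kernels and Gaussian coordinates, the bounds of Liu and R\'acz \cite{LR} place $d_*$ between $n^{3/4}$ and $n$.

We determine how far source universality extends. Under two nondegeneracy conditions on the kernel, stated in Section~\ref{sec:main}, the results are as follows.
\begin{itemize}
\item The spherical formula for $d_*$ holds if and only if $\xi$ satisfies an explicit tail bound. Its exponent is $7/2$ for $s=1$, $16/5$ for $s=1/2$, and $4-2/(3s+1)$ in general.
\item For power-law tails with a smaller exponent, $d_*$ is polynomially larger. We find it together with its logarithmic factor, and compute the limit of $\TV$ when $d\asymp d_*$. The most extreme vertex degree is then an asymptotically optimal statistic.
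\end{itemize}

\subsection{Notation}
Set $\bar K=K$ in (S) and $\bar K(t)=\E K(t+Z)$ in (H). Define
\[
p_0=\bar K(0),\qquad b_1=\bar K'(0),\qquad b_2=\bar K''(0),\qquad
c_*=\Big(\frac{8p_0(1-p_0)}{b_2^2}\Big)^{1/4}\in(0,\infty].
\]
In both settings $p\to p_0\in(0,1)$. We use the exponents
\[
\alpha_s=4-\frac2{3s+1},\qquad \gamma(\alpha)=\frac{4+\alpha}{4\alpha s-4},\qquad
\gamma_s=\gamma(\alpha_s)=\frac3{6s-2}.
\]
The function $\gamma$ is decreasing on $(2,\infty)$. Finally, let
\[
\Delta=n^{3/2}d\theta^3,\qquad u=\theta^{-1}\Big(\frac{\log n}n\Big)^{1/4},\qquad
\Lambda(c)=nd\,\PP[|\xi|>cu].
\]
Thus $\Delta\to0$ is equivalent to $d\gg n^{\gamma_s}$, and also to $d\gg n^{3/4}r^{3/2}$. We write $e=ij$ for a pair of distinct vertices. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $n$ or $d$, and inequalities are asserted for large $n$ and $d$. The standard facts (F1)--(F3) are stated in Appendix~\ref{app}.

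\section{Main results}\label{sec:main}

All three theorems assume (S) or (H). The nondegeneracy conditions are $b_1\ne0$ and $b_2\ne0$, and each is stated where it is needed. For the hard RGG both hold whenever $p_0\ne1/2$.

\subsection{The range of universality}

\begin{theorem}\label{thm:iff}
Consider the condition
\begin{equation}\label{eq:tail}
\PP[|\xi|>t]=O\big(t^{-\alpha_s}(\log t)^{\alpha_s/4}\big)\qquad\text{as }t\to\infty .
\end{equation}
\begin{itemize}
\item[(a)] If \eqref{eq:tail} holds, then $\TV\to0$ whenever $d\gg n^{\gamma_s}$. If also $b_1\ne0$, then $\TV\to1$ whenever $1\ll d\ll n^{\gamma_s}$.
\item[(b)] If \eqref{eq:tail} fails and $b_2\ne0$, then $\TV\to1$ along some sequence of pairs $(n,d)$ with $n\to\infty$ and $d\gg n^{\gamma_s}$.
\end{itemize}
\end{theorem}

Hence, when $b_1b_2\ne0$, we have $d_*=n^{\gamma_s}$ if and only if \eqref{eq:tail} holds. The pair $(\gamma_s,\alpha_s)$ equals $(3/4,7/2)$ at $s=1$ and $(3,16/5)$ at $s=1/2$.

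\begin{remark}
In setting (H), a finite moment of order $16/5$ therefore replaces the subgaussian hypothesis of \cite[Theorem~6]{MWX}, and no smaller moment does. That theorem bounds the Kullback--Leibler divergence, whereas ours concerns total variation only. When $b_2=0$, we do not claim that \eqref{eq:tail} is necessary.
\end{remark}

\subsection{Beyond universality}

\begin{theorem}\label{thm:power}
Suppose $b_2\ne0$ and $\PP[|\xi|>t]\sim c_\xi t^{-\alpha}$, where $c_\xi>0$ and $2<\alpha<\alpha_s$. Then
\[
d_*=\big(n^{4+\alpha}(\log n)^{-\alpha}\big)^{1/(4\alpha s-4)} .
\]
More precisely, if $n,d\to\infty$ and $d/d_*\to y\in[0,\infty]$, then
\[
\TV\longrightarrow1-\exp\big(-c_\xi\,c_*^{-\alpha}\,y^{1-\alpha s}\big).
\]
\end{theorem}

For example, take Student coordinates with three degrees of freedom. At $s=1$ the threshold moves from $n^{3/4}$ to $n^{7/8}(\log n)^{-3/8}$. At $s=1/2$ it moves from $n^3$ to $n^{7/2}(\log n)^{-3/2}$.

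Both theorems rest on the next result. It identifies the total variation with the probability that some latent coordinate exceeds roughly $c_*u$ in absolute value.

\begin{theorem}\label{thm:master}
Let $2<\alpha\le\alpha_s$, and suppose $\E|\xi|^\beta<\infty$ for all $0<\beta<\alpha$. Assume $d\gg n^{\gamma_s}$ and $d\ge n^{\gamma(\alpha)-o(1)}$. For every fixed $c>0$,
\[
\TV\le1-e^{-\Lambda(c)}+o(1)\quad\text{if }c<c_*,\qquad\quad
\TV\ge1-e^{-\Lambda(c)}-o(1)\quad\text{if }c>c_*.
\]
The second bound is attained by thresholding $\max_i|\deg(i)-(n-1)p|$.
\end{theorem}

\subsection{Discussions}

\paragraph{Proof techniques}
The lower bound in \cite{MWX} adds one vertex at a time and studies the posterior of the latent points. For smooth kernels we instead apply Lindeberg's replacement method to the columns of $(x_{ik})$. This relies on independence of the coordinates, so it does not reprove the spherical theorem.

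Several other ingredients are borrowed. The signed triangle count comes from \cite{BDER}. Lemma~\ref{lem:light} adapts the argument of \cite[Appendix~C]{MWX}, which combines the chain rule used in \cite{BBN} with a bivariate Berry--Esseen bound. The random partition in Lemma~\ref{lem:one} is the decoupling step of \cite{RV}. Lemma~\ref{lem:hub} is a truncated second moment argument familiar from sparse mixture detection \cite{Ing}; related degree tests are analyzed in \cite{MMS}. An exact tail criterion for a different universality question, at the spectral edge of Wigner matrices, is due to Lee and Yin \cite{LY}.

\paragraph{Relation to the spectral conjecture}
Let $\kappa$ be the integral operator with kernel $K(\theta\ip xy)-p$. On the sphere, \cite{MWX} conjectured that $n^3\tr^2(\kappa^3)$ governs detection; counterexamples based on special kernels appear in \cite{Luo,HL}. Our results show that the source alone can defeat this criterion. Take $b_1b_2\neq0$ and $3<\alpha<\alpha_s$ in Theorem~\ref{thm:power}, with $n^{\gamma_s}\ll d\ll d_*$. By Proposition~\ref{prop:tri}, both $n^3\tr^2(\kappa^3)$ and $n^4\tr^2(\kappa^4)$ vanish, yet $\TV\to1$.

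\section{Proof outline}

\paragraph{Replacing one coordinate.}
Consider (S) with $\xi=\pm1$. Condition on all columns but one, denoted $v$. The edge probabilities then have the form $q_{ij}+a_{ij}v_iv_j$ with $a_{ij}=O(\theta)$. The $\chi^2$-divergence from independent edges is a sum over nonempty graphs with even degrees. Each such graph splits into cycles, so the divergence is at most $\exp(\sum_{k\ge3}(Cn\theta^2)^k)-1$. Replacing $vv^\top$ by a matrix with independent entries thus costs $O(n^{3/2}\theta^3)$ in total variation. The triangle inequality over $d$ columns gives $\TV=O(\Delta)$, which is already sharp. Section~\ref{sec:one} proves a one-column estimate for heavy tails.

\paragraph{The source of the exponents.}
A coordinate of size $a$ shifts the connection probabilities of its vertex by about $b_2\theta^2a^2/2$. The degree becomes exceptional when this shift exceeds $\sqrt{2p(1-p)\log n/n}$, that is, when $|a|>c_*u$. For tail exponent $\alpha$, such a coordinate exists up to $d=n^{\gamma(\alpha)+o(1)}$. Equating $\gamma(\alpha)$ with the triangle exponent $3/(6s-2)$ gives $\alpha_s$.

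\paragraph{Ruling out other signals.}
Section~\ref{sec:red} shows that, given the few largest coordinates, the whole graph is close to one with independent edges. A kernel of bounded variation must first be smoothed. We do this by replacing the contribution of the columns without large entries by Gaussian noise. Section~\ref{sec:final} solves the remaining testing problem.

\section{Counting signed triangles}

\begin{proposition}\label{prop:tri}
Suppose $\E|\xi|^3<\infty$, $b_1\neq0$ and $d\to\infty$. Then $\tr(\kappa^3)=(b_1^3+o(1))d\theta^3$ and $\tr(\kappa^4)\lesssim(d\theta^3)^{4/3}$. If $\Delta\to\infty$, then $\TV\to1$.
\end{proposition}

\begin{proof}
Identify a function of $(x_1,x_2)$ with its integral operator. Write $\|\cdot\|_q$ for the Schatten norm, so that $\|\cdot\|_3\le\|\cdot\|_2=\|\cdot\|_{L^2}$. Let $\Pi_k$ project onto the span of the multilinear monomials of degree $k$; it has rank $\binom dk$. Then $W=\ip{x_1}{x_2}/\sqrt d$ is the operator $d^{-1/2}\Pi_1$, and $\|W\|_3=d^{-1/6}$. Put
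\[
\cR F=F(W)-\E F(W)-\E[WF(W)]\,W,
\]
so that $\|\cR F\|_3\le\|F(W)\|_{L^2}$. We claim that if $F$ has total variation $V$, then
\begin{equation}\label{eq:schatten}
\|\cR F\|_3\lesssim Vd^{-1/5}.
\end{equation}

First consider $e_\omega(t)=e^{\mathrm i\omega t}$. We have $e_\omega(W)=T^{\otimes d}$, where $T(a,b)=e^{\mathrm i\varepsilon ab}$ and $\varepsilon=\omega/\sqrt d$. Let $T_0=\lambda_0+\lambda_1ab$ be the orthogonal projection of $T$ onto the span of $1$ and $ab$. Then $|\lambda_0|\le\|T\|_{\rm op}\le\|T\|_2=1$, $|\lambda_1|\le|\varepsilon|$, and $\|T-T_0\|_2^2\lesssim|\varepsilon|^3$. Hence
\[
\|T^{\otimes d}-T_0^{\otimes d}\|_2^2=1-\|T_0\|_2^{2d}\lesssim d|\varepsilon|^3,\qquad
T_0^{\otimes d}=\sum_k\lambda_0^{d-k}\lambda_1^k\Pi_k .
\]
The map $\cR$ subtracts exactly the terms $k=0,1$. For $|\omega|\le\log d$ this gives
\[
\|\cR e_\omega\|_3\lesssim(d|\varepsilon|^3)^{1/2}+\Big(\sum_{k\ge2}(d|\varepsilon|^3)^k\Big)^{1/3}\lesssim|\omega|^{3/2}d^{-1/4}.
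\]
Next let $\log d<|\omega|\le c\sqrt d$, with $c$ small. The compression of $T$ to the span of $1$ and $a$ is $\mathrm{diag}(1,\mathrm i\varepsilon)+O(\varepsilon^2)$. So the second singular value of $T$ is at least $|\varepsilon|/2$, and $\|T\|_{\rm op}^2\le1-\varepsilon^2/4$. Both $\|T^{\otimes d}\|_3^3$ and $|\lambda_0|^d$ are therefore at most $e^{-\omega^2/8}$, which gives $\|\cR e_\omega\|_3\le1/d$. For all other $\omega$ we use $\|\cR e_\omega\|_3\le1$.

Now let $F_h(t)=\E F(t+hZ)$ with $h=d^{-2/5}$. Fourier inversion of $F_h'$ gives
\[
\|\cR F_h\|_3\le V\int\|\cR e_\omega\|_3\,\frac{e^{-h^2\omega^2/2}}{|\omega|}\,d\omega\lesssim Vd^{-1/4}(\log d)^{3/2}.
\]
By (F2), $W$ lies in any interval of length $l$ with probability $O(l+d^{-1/2})$. Hence $\E|F(W)-F_h(W)|^2\lesssim V^2(h+d^{-1/2})$, and \eqref{eq:schatten} follows.

Let $\sigma=\theta\sqrt d$ and $F(t)=(K(\sigma t)-K(0))/\sigma$. Then $\E[WF(W)]\to b_1$, by the central limit theorem in (H) and by Taylor's formula in (S). In (H), \eqref{eq:schatten} applies directly. In (S), $F$ is $O(1)$-Lipschitz. Making it constant on each side beyond $|t|=1+\log d$ leaves variation $O(\log d)$. The squared $L^2$ error is at most a constant times $\E(|W|-\log d)_+^3$. This is $O(d^{-1/2})$ by Lindeberg's replacement, since the test function has a Lipschitz second derivative. In both settings we obtain
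\[
\|\kappa-b_1\sigma W\|_3=o(\|\sigma W\|_3).
\]
H\"older's inequality and $\|\kappa\|_4\le\|\kappa\|_3$ give the two trace estimates.

Finally, let $\mathsf T=\sum_{i<j<k}(A_{ij}-p)(A_{jk}-p)(A_{ki}-p)$. Under $Q$ it has mean zero and variance $O(n^3)$. Under $P$ its mean is $\binom n3\tr(\kappa^3)$, whose square has order $n^3\Delta^2$. Let $\kappa^{(2)}$ be the kernel of the squared operator. Two triangles sharing exactly two vertices have covariance at most $\E\kappa^{(2)}(x_1,x_2)^2=\tr(\kappa^4)$. If they share one vertex, the covariance is at most $\E_{x_1}(\E_{x_2}[\kappa^{(2)}(x_1,x_2)\kappa(x_2,x_1)])^2\le\tr(\kappa^4)$. Hence
\[
\Var_P\mathsf T\lesssim n^3+n^5\tr(\kappa^4)\lesssim n^3(1+\Delta^{4/3}),
\]
and Chebyshev's inequality completes the proof.
\end{proof}

\section{Detection lower bound for a single coordinate}\label{sec:one}

The next lemma will be summed over $d$ columns, so its error must be very small.

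\begin{lemma}\label{lem:one}
Fix $\delta,c_0,C_0,D_0>0$, and put $\tau=n^{-\delta/3}$. For each pair $e$, let $F_e:\R\to[c_0,1-c_0]$ be $C^2$ with $|F_e'|,|F_e''|\le C_0$. Let $Y\ge1$ and $\vartheta>0$ satisfy $\sqrt n\,\vartheta Y^2\le n^{-\delta}$. Let $y_1,\dots,y_n$ be independent, with
\[
|y_i|\le Y,\qquad \max\big\{|\E y_i|,\ \E y_i^2,\ \E[|y_i|;|y_i|>\tau]\big\}\le\vartheta,\qquad
\E\min\{1,|y_i|^3\}\le n^{-1-2\delta}.
\]
Then
\[
\TV\Big(\E\bigotimes_{e=ij}\Bern(F_e(y_iy_j)),\ \bigotimes_{e=ij}\Bern(\E F_e(y_iy_j))\Big)
\lesssim n^{3/2}\vartheta^2\big(\vartheta+\max_i\E y_i^4\big)+n^{-D_0},
\]
with a constant depending only on $\delta,c_0,C_0,D_0$.
\end{lemma}

\subsection{Step 1: Truncating the likelihood ratio}
Let $B=\{i:|y_i|>\tau\}$ and $L=\lceil(D_0+1)/\delta\rceil$. Define
\[
G_1=\{|B|\le L\},\qquad G_2=\Big\{\sum_{i\notin B}|y_i|^3\le\tau^2\Big\},\qquad G=G_1\cap G_2 .
\]
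Since $\PP[i\in B]\le n^{-1-\delta}$, we have $\PP[G_1^c]\le n^{-D_0-1}$. The sum in $G_2$ has terms and mean at most $\tau^3$, so Chernoff's bound gives $\PP[G_2^c]\lesssim e^{-1/\tau}$.

Put $q_e=\E F_e(y_iy_j)$ and $g_e(t)=(F_e(t)-F_e(0))/\sqrt{q_e(1-q_e)}$. Then
\begin{equation}\label{eq:g}
|g_e(t)|\lesssim\min\{1,|t|\},\qquad |g_e(t)-g_e'(0)t|\lesssim t^2,\qquad m_e:=\E g_e(y_iy_j)=O(\vartheta^2).
\end{equation}
For a set $H$ of pairs, let $v(H)$ be the number of vertices it covers, and define
\[
\Gamma(H)=\E\Big[\one_G\prod_{e\in H}g_e(y_iy_j)\Big],\qquad
\Phi(H)=\sum_{H'\subset H}\Gamma(H')\prod_{e\in H\setminus H'}(-m_e).
\]
The numbers $\Phi(H)$ are the coefficients of the likelihood ratio, restricted to $G$, in the orthonormal basis of products of standardized edges. By Parseval's identity, the distance in the lemma is at most
\begin{equation}\label{eq:parseval}
\PP[G^c]+\Big(\sum_{H\ne\emptyset}\Phi(H)^2\Big)^{1/2}.
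\end{equation}

\subsection{Step 2: Subgraphs of bounded size}
Fix a constant $D$ and consider $|H|\le D$. Put $\Psi(0)=1$ and, for $v\ge2$,
\[
\Psi(v)=\vartheta^v+\vartheta^{v-1}\max_i\E[y_i^{2v-2};|y_i|>1].
\]
We claim that $|\Gamma(H)|\lesssim\Psi(v)+e^{-1/\tau}$, where $v=v(H)$.

Replace $G$ by $G_1$, at cost $O(e^{-1/\tau})$. Then split the expectation according to which vertices of $H$ lie in $B$. Integrating out the other vertices gives a weight in $[0,1]$ for each of the $2^v$ patterns. Within a pattern, each vertex of $H$ carries the indicator of $|y_i|\le\tau$ or of its complement. On either event, the first two moments of $y_i$ are $O(\vartheta)$.

By \eqref{eq:g}, an isolated edge thus integrates to $O(\vartheta^2)$, and a leaf attached to $i$ integrates to $O(\vartheta(|y_i|+y_i^2))$. Let $U$ be the set of vertices of degree at least two, and set
\[
R=\max\{1,\max_{i\in U}|y_i|\},\qquad\psi_i=\min\{1,R|y_i|\}.
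\]
For $i,j\in U$ we have $\min\{1,|y_iy_j|\}\le\psi_i\psi_j$ and $|y_i|+y_i^2\le2R^2\psi_i$. Every $i\in U$ receives at least two factors $\psi_i\le1$. The remaining integrand is therefore at most a constant times
\[
(\vartheta R^2)^{v-|U|}\prod_{i\in U}\psi_i^2 .
\]
The event $R=1$ contributes at most $\vartheta^v$. On the event $R=|y_k|>1$, use $\psi_k\le1$ and $\psi_i\le|y_ky_i|$ for $i\ne k$. This event contributes at most $\vartheta^{v-1}\E[y_k^{2v-2};|y_k|>1]$. Summing over $k\in U$ proves the claim.

Deleting an edge uncovers at most two vertices, and $\vartheta^{v-v'}\Psi(v')\le\Psi(v)$ for $v'\le v$. Since $m_e=O(\vartheta^2)$, the claimed bound also holds for $\Phi(H)$. For $v\ge3$, the assumption $\sqrt n\vartheta Y^2\le1$ gives
\[
n^{v/2}\Psi(v)\le n^{3/2}\vartheta^2\big(\vartheta+\max_i\E y_i^4\big).
\]
For a single edge, centering gives $|\Phi(e)|\lesssim\PP[G^c]$. There are $O(n^v)$ sets $H$ covering $v$ vertices. So the terms with $|H|\le D$ in \eqref{eq:parseval} obey the bound of the lemma.

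\subsection{Step 3: Large subgraphs}
Let $\rho=n^{\delta/(4L)}$. Let $y'$ be an independent copy of $y$, with corresponding $B'$ and $G'$, and put $h_e=g_e(y_iy_j)g_e(y_i'y_j')$. We show that
\begin{equation}\label{eq:weighted}
\sum_H\rho^{|H|}\Gamma(H)^2=\E\Big[\one_G\one_{G'}\prod_e(1+\rho h_e)\Big]\lesssim\rho^{2L^2}\sqrt n .
\end{equation}
Condition on $T=B\cup B'$, where we may assume $|T|\le2L$, and on $(y_i,y_i')_{i\in T}$. The other variables remain independent, are bounded by $\tau$, and have first two moments $O(\vartheta)$. The pairs inside $T$ contribute a factor $O(\rho^{2L^2})$. Let $M_1$ be the product over pairs with one end in $T$, and $M_2$ the product over pairs outside $T$.

For $i\in T$ and $j\notin T$, \eqref{eq:g} gives $|h_{ij}|\lesssim1$ and $|\E h_{ij}|+\E h_{ij}^2\lesssim\vartheta^2Y^4$. Expanding the product over $i$ and using independence over $j$, we get
\[
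\E M_1^2\le(1+C\rho^{4L}\vartheta^2Y^4)^n\lesssim1 .
\]

For $j\notin T$, put $z_j=y_jy_j'$ and $w_j=\max\{|y_j|,|y_j'|\}$. All sums below range outside $T$. On $G\cap G'$ we have $\sum w_j^3\le2\tau^2$ and $\sum z_j^2\le\eta:=2n^{-\delta}$. Moreover $h_{ij}=c_{ij}z_iz_j+O(w_i^3w_j^3)$ and $h_{ij}^2\lesssim w_i^3w_j^3$, where $c_{ij}=g_{ij}'(0)^2$. Since $(1+x)^2\le e^{2x+x^2}$ and $\rho^2\tau^4\le1$,
\[
M_2^2\lesssim\exp\Big(2\rho\sum_{i<j}c_{ij}z_iz_j\Big)\qquad\text{on }G\cap G'.
\]
The inequality $e^{x-x^2}\le1+x+x^2$ holds for all real $x$, and $|\E z_j|+\E z_j^2\lesssim\vartheta^2\le\eta/n$. Thus, for any index set $J$ and deterministic $|t_j|\le t$,
\begin{equation}\label{eq:subg}
\E\Big[e^{\sum_{j\in J}t_jz_j};\ \sum_{j\in J}z_j^2\le\eta\Big]\le e^{C\eta(1+t^2)}.
\end{equation}

Take a uniformly random subset $J$, and put $\ell_i=\sum_{j\notin J}c_{ij}z_j$ for $i\in J$. By Jensen's inequality, the exponential bounding $M_2^2$ is at most $\E_J\exp(4\rho\sum_{i\in J}z_i\ell_i)$. Fix a nonempty $J$. Integrating $(z_i)_{i\in J}$ by \eqref{eq:subg} leaves at most a constant times
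\[
\sum_{i\in J}e^{C\eta\rho^2\ell_i^2}=\sum_{i\in J}\E_Z\,e^{\sqrt{2C\eta}\,\rho Z\ell_i}.
\]
Applying \eqref{eq:subg} to the complement of $J$ bounds this by $O(n)\,\E_Ze^{C'\eta^2\rho^2Z^2}=O(n)$. Hence $\E[M_2^2;G\cap G']\lesssim n$, and Cauchy--Schwarz proves \eqref{eq:weighted}.

\subsection{Step 4: Finishing up}
By Cauchy--Schwarz, $\Phi(H)^2\le2^{|H|}\sum_{H'\subset H}\Gamma(H')^2\prod_{e\in H\setminus H'}m_e^2$. Since $\rho n^2\vartheta^4\le1$,
\[
\sum_{|H|>D}\Phi(H)^2\le(\rho/2)^{-D}\prod_e(1+\rho m_e^2)\sum_H\rho^{|H|}\Gamma(H)^2
\lesssim(\rho/2)^{-D}\rho^{2L^2}\sqrt n .
\]
Neither $L$ nor $\rho$ depends on $D$, so a large constant $D$ makes this $O(n^{-2D_0})$. Together with Step 2, this proves Lemma~\ref{lem:one}. \qed

\section{Reduction to a graph with independent edges}\label{sec:red}

\subsection{Spikes and hubs}
Assume the hypotheses of Theorem~\ref{thm:master}. They imply $d\ge n^{3/4}$ and $\theta\le n^{-3/4}$. In (S), suppose first that $d\ge n^{5/(2s-1)}$. Then the Lipschitz bound gives $\TV\lesssim n^2\theta\sqrt d\to0$, and $\Lambda(c)\lesssim n^{3/2}d\theta^2\to0$, so the theorem holds. Passing to subsequences, we may assume $d\le n^{5/(2s-1)}$ in (S).

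Fix any $0<\delta\le\min\{10^{-3},(\alpha-2)/10\}$. Since $d\ge n^{\gamma(\alpha)-o(1)}$, every $\beta\in[2+5\delta,\alpha)$ sufficiently close to $\alpha$ satisfies
\begin{equation}\label{eq:regime}
d\theta^\beta\le n^{-1-\beta/4+\delta/10}.
\end{equation}
Fix such a $\beta$ and let $\nu=\min\{\beta,3\}$. By \eqref{eq:regime} and $\Delta\to0$,
\begin{equation}\label{eq:lyap}
d\theta^\nu=o(n^{-3/2}).
\end{equation}
Set $M=\theta^{-1}n^{-1/4-\delta}$ and $M_+=\theta^{-1}n^{-1/4+\delta}$. As $2<\beta<7/2$ and $\E|\xi|^\beta<\infty$, \eqref{eq:regime} gives
\begin{equation}\label{eq:counts}
nd\,\PP[|\xi|>M]=o(n^{4\delta}),\quad nd\,\PP[|\xi|>M_+]=o(1),\quad
d\theta^4\,\E[\xi^4;|\xi|\le M]=o(n^{-2}).
\end{equation}

Call an entry with $|x_{ik}|>M$ a \emph{spike}, and its row a \emph{hub}. Let $\cS$ record the positions and values of the spikes. Call $\cS$ \emph{regular} if there are at most $n^{4\delta}$ spikes, all of absolute value at most $M_+$, in distinct rows and distinct columns. By \eqref{eq:counts}, this has probability $1-o(1)$.

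For $\xi$ independent of the points, define $p(a)=\E K(\theta a\xi+\theta\ip{x_1}{x_2})$. Uniformly in $M<|a|\le M_+$,
\begin{equation}\label{eq:shift}
p(a)-p=\big(b_2/2+o(1)\big)\theta^2a^2 .
\end{equation}
In (S), this follows from Taylor's formula and dominated convergence, since $\E\xi=0$, $\theta a\to0$, and $\theta\ip{x_1}{x_2}\to0$ in probability. In (H), apply the same expansion to $\bar K$, using that (F2) and \eqref{eq:lyap} give
\begin{equation}\label{eq:smoothK}
\sup_t\big|\E K(t+\theta\ip{x_1}{x_2})-\bar K(t)\big|=o(1/n).
\end{equation}

For regular $\cS$, list the spikes in column order, with rows $I_1,\dots,I_N$ and values $a_1,\dots,a_N$. Define a law $Q^\cS$ with independent edges as follows. A pair containing no hub has probability $p$. Any other pair has probability $p(a_l)$, where $l$ is the first index with $I_l$ in the pair. Let $P^\cS$ be the law of the RGG given $\cS$.

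\begin{proposition}\label{prop:red}
$\E[\TV(P^\cS,Q^\cS);\ \cS\text{ regular}]\to0$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:red} for smooth kernels}
Fix a regular $\cS$. The entries that are not spikes are independent copies of $\zeta$, which is $\xi$ conditioned on $|\xi|\le M$. For $k=1,\dots,d$ in turn, replace the array $(\theta x_{ik}x_{jk})_{i<j}$ by a fresh array with the same marginals and independent entries.

Condition on the sum $(S_e)$ of the other $d-1$ arrays. The cost of one replacement is then the distance in Lemma~\ref{lem:one}, with $F_e(t)=K(S_e+t)$ and $y_i=\sqrt\theta\,x_{ik}$. Choose $D_0\ge1$ with $dn^{-D_0}\to0$.

\paragraph{Columns without a spike.}
Take $\vartheta=\theta$ and $Y=\sqrt\theta M\ge n^{1/8-\delta}$, so that $\sqrt n\vartheta Y^2=n^{-2\delta}$. We have $\E y_i^2\le\theta$ and $|\E y_i|\le2\theta/Y$. Also
\[
\E[|y_i|;|y_i|>\tau]\lesssim\theta^{\beta/2}\tau^{1-\beta}=o(\theta),\qquad
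\E\min\{1,|y_i|^3\}\lesssim\theta^{\nu/2}\le n^{-9/8}.
\]
The first bound uses $\beta\ge2+5\delta$, and the second uses \eqref{eq:lyap} and $d\ge n^{3/4}$. So the lemma applies. By \eqref{eq:counts}, the total cost of these columns is
\[
O\big(\Delta+n^{3/2}d\theta^4\E\zeta^4+dn^{-D_0}\big)=o(1).
\]

\paragraph{Columns with a spike.}
Let the spike be in row $I$. The edges at $I$ are already independent, because each depends on a different $y_j$. Given these edges, the variables $y_j$ with $j\ne I$ remain independent. Their densities with respect to the prior are bounded and $O(|y_I|)$-Lipschitz. Their second moments are therefore $O(\theta)$, and their means are $O(\theta|y_I|)=O(n^{-5/8+\delta})$.

Replace $y_j$ by $y_j\one\{|y_j|\le1\}$. This costs $O(n^{-1/8})$ in total variation and changes each mean by $O(\theta)$. Now apply Lemma~\ref{lem:one} to the other $n-1$ vertices, with $Y=1$ and $\vartheta=Cn^{-5/8+\delta}$. Their graph is within $O(n^{3/2}\vartheta^3)$ of one with independent edges.

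The resulting edge probabilities and the unconditional marginals both equal $F_e(0)+O(\vartheta^2)$. By (F1), passing from one to the other costs $O(n\vartheta^2)$. Each such column thus costs $O(n^{-1/8})$, and there are at most $n^{4\delta}$ of them.

\paragraph{The marginals.}
We have shown that $P^\cS$ is within $o(1)$ of the product of its marginals. A pair without hubs has marginal $q$, the edge probability given that its two rows contain no spike.

Unconditionally, two given rows contain a spike with probability $O(n^{-1+4\delta})$. One spike of size at most $M_+$ changes the edge probability by $O(\theta M_+)=O(n^{-1/4+\delta})$. Several spikes, or one above $M_+$, occur with probability $o(1/n)$. Hence $|p-q|=o(1/n)$.

A pair with one hub, of value $a$, has marginal $p(a)+O(\theta+d\,\PP[|\xi|>M])=p(a)+O(n^{-3/4})$. There are at most $n^{1+4\delta}$ such pairs. On the at most $n^{8\delta}$ pairs of hubs, the marginals of $P^\cS$ and $Q^\cS$ differ by $O(n^{-1/4+\delta})$. All the squared differences sum to $o(1)$, and (F1) finishes the proof. \qed

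\subsection{Proof of Proposition~\ref{prop:red} for kernels of bounded variation}
Here $\theta=d^{-1/2}$ and $d\gg n^3$. The function $\alpha\gamma(\alpha)$ decreases on $(2,16/5]$ to $48/5$. Taking $\beta$ close enough to $\alpha$, we may therefore assume $d^{\beta/2}\ge n^{4.75}$.

Set $M_0=\sqrt d\,n^{-1.7/\beta}$, so that $\theta M_0\le n^{-0.53}$ and $1\ll M_0\le M$. Call an entry \emph{large} if its absolute value exceeds $M_0$. Let $\varepsilon_0=\PP[|\xi|>M_0]$, let $\zeta_0$ be $\xi$ conditioned on $|\xi|\le M_0$, and put $\mu_0=\E\zeta_0$. By \eqref{eq:regime}, $dM_0^{-\beta}\le n^{0.7-\beta/4+\delta/10}$. Using also $\beta/4+3.4/\beta>1.84$, we obtain
\begin{equation}\label{eq:light}
\varepsilon_0\lesssim n^{-3.05},\qquad d\varepsilon_0\lesssim n^{0.21},\qquad
|\mu_0|\le\theta,\qquad \E[\xi^2;|\xi|>M_0]\le n^{-1.1}.
\end{equation}
The next lemma lets the columns without large entries act as Gaussian noise.

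\begin{lemma}\label{lem:light}
Let $d(1-n^{-2})\le d'\le d$, and let $z_1,\dots,z_n\in\R^{d'}$ have independent entries distributed as $\zeta_0$. Let $K_e:\R\to[0,1]$ have uniformly bounded variation. Put $q_e=\E K_e(Z)$, $v_e=q_e(1-q_e)$ and $w_j=\sum_{i\ne j}v_{ij}^{-1}$. Suppose $\max_jw_j\lesssim n^{1.3}$ and $\sum_jw_j^2\lesssim n^3$. Then the graph with conditional edge probabilities $K_{ij}(\theta\ip{z_i}{z_j})$ is within $o(1)$ of $\bigotimes_e\Bern(q_e)$ in total variation.
\end{lemma}

\begin{proof}
Let $k_e=(K_e-q_e)/\sqrt{v_e}$. Let $z$, $y/\theta$ and $y'/\theta$ be independent copies of $z_1$, and put $\eta_e=\E_z[k_e(\ip zy)k_e(\ip z{y'})]$. Apply the chain rule over vertices, condition on the earlier latent points by convexity, and bound each divergence by $\chi^2$. This gives
\begin{equation}\label{eq:chain}
\mathrm{KL}\le\sum_j\Big(\E\prod_{i<j}(1+\eta_{ij})-1\Big).
\end{equation}

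Given $y$, the variable $\ip zy$ has mean $m=\mu_0\sum_ky_k$ and variance $\sigma^2=\Var(\zeta_0)\|y\|^2$. Define
\[
f=|m|+|\sigma^2-1|,\qquad \ell=\sum_k|y_k|^\nu,\qquad \varrho=\ip y{y'},
\]
and define $f',\ell'$ from $y'$. The sums $m,\sigma^2,\varrho$ have independent terms bounded by $n^{-1.06}$, and $\ell$ has independent terms bounded by $n^{-1.59}$.

By \eqref{eq:counts} and \eqref{eq:light}, $\E f^2=o(n^{-2})$. By \eqref{eq:lyap}, $\E\ell=o(n^{-3/2})$, so $\E\ell^2=o(n^{-3})$. Finally, $\E\varrho^4\lesssim d^{-2}+d(\theta^4\E\zeta_0^4)^2=o(n^{-6})$. With (F3), these give
\begin{equation}\label{eq:L4}
\|f\|_{L^4}=o(n^{-1}),\qquad \|\ell\|_{L^4}+\|\varrho\|_{L^4}=o(n^{-3/2}).
\end{equation}
For a small constant $c_1$, Bernstein's inequality shows that $f+f'+|\varrho|>c_1$ has probability $\exp(-\Omega(n^{1.06}))$. Since $\prod_{i<j}(1+|\eta_{ij}|)\le e^{O(n\log n)}$ always, this event contributes $o(1)$ to all the sums below.

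Off this event, consider the Gaussian vector with the conditional mean and covariance of $(\ip zy,\ip z{y'})$. Its density relative to $N(0,I_2)$ depends smoothly on these parameters in $L^2(N(0,I_2))$. So this density is within $O(|\varrho|)$ of the product of its marginal densities, which are within $O(f)$ and $O(f')$ of $1$. Since $\E k_e(Z)=0$ and $\E k_e(Z)^2=1$, Cauchy--Schwarz and (F2) give
\[
|\eta_e|\lesssim|\varrho|+ff'+\frac{\ell+\ell'}{v_e},\qquad
|\E_zk_e(\ip zy)|\lesssim f+\frac{\ell}{\sqrt{v_e}} .
\]

By symmetry, $\E\eta_e=\E_y(\E_zk_e(\ip zy))^2$. The linear terms in \eqref{eq:chain} therefore sum to
\[
O\Big(n^2\E f^2+\sum_jw_j\,\E\ell^2\Big)+o(1)=o(1).
\]
The other terms at vertex $j$ sum to at most $X_j^2e^{X_j}$, where
\[
X_j=\sum_{i<j}|\eta_{ij}|\lesssim n|\varrho|+nff'+w_j(\ell+\ell').
\]
Off the exceptional event, $ff'\le f$, so (F3) and H\"older's inequality bound the $L^2$ norm of $e^{X_j}$ there by a constant. By Cauchy--Schwarz and \eqref{eq:L4}, these terms contribute $\sum_j(n^2+w_j^2)\,o(n^{-3})=o(1)$. Pinsker's inequality completes the proof.
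\end{proof}

\paragraph{Splitting the inner products.}
Let $\mathcal L$ record the positions and values of the large entries; it determines $\cS$. By \eqref{eq:light}, $dn^2\varepsilon_0^2\to0$ and $nd\varepsilon_0=o(dn^{-2.01})$. So with probability $1-o(1)$, no column has two large entries, and at most $dn^{-2.01}$ columns have one. On this event write
\[
\theta\ip{x_i}{x_j}=U_{ij}+V_{ij}+R_{ij}.
\]
Here $U_{ij}$ comes from the columns with no large entry, $V_{ij}$ from the columns whose large entry is in row $i$ or $j$, and $R_{ij}$ from the rest.

Given $\mathcal L$, the array $U$ is independent of $(V,R)$, and $\E[R_e^2\mid\mathcal L]\lesssim n^{-2.01}$. The variables $V_e$ are conditionally independent. Indeed, if column $k$ has its large entry in row $i$, then $x_{jk}$ appears in $V_{ij}$ and in no other $V_e$.

\paragraph{Smoothing the kernel.}
The sum $S_{ij}=V_{ij}+R_{ij}$ equals $\sum_kY_k$, where
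\[
Y_k=\theta x_{ik}x_{jk}\one\{\text{column $k$ has a large entry}\}.
\]
Unconditionally these terms are independent. They satisfy $|\sum_k\E Y_k|\le d\theta\mu_0^2\le\theta$, $\sum_k\E Y_k^2\lesssim n^{-1.1}$, and $\sum_k\E|Y_k|^\beta\lesssim n^{-3/2}$. Truncating each $Y_k$ at $1$ and taking the fourth moment gives $\PP[|\sum_kY_k|>1]\lesssim n^{-3/2}$. Thus, with probability $1-o(1)$, at most $n^{0.6}$ pairs have $|S_e|>1$.

Condition on $\mathcal L$ and on all columns containing a large entry. Let $K_e(t)=K(S_e+t)$ if $|S_e|\le1$; then $v_e\gtrsim1$. For the other pairs let
\[
K_e(t)=n^{-0.7}+(1-2n^{-0.7})K(S_e+t),
\]
so that $v_e\gtrsim n^{-0.7}$. Making or undoing this modification costs $O(n^{-0.1})$ in total variation. The hypotheses of Lemma~\ref{lem:light} hold. Hence we may replace the $U_e$ by independent standard Gaussians at cost $o(1)$.

Next we delete $R$. This costs at most
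\[
\E\,\TV\big(N(V+R,I),N(V,I)\big)\le\E\Big(\sum_eR_e^2\Big)^{1/2}=o(1).
\]
Given $\mathcal L$, the edges are now independent, with probabilities $r_e=\E[\bar K(V_e)\mid\mathcal L]$.

\paragraph{The marginals.}
Put $t_i=\theta^2\sum_kx_{ik}^2\one\{M_0<|x_{ik}|\le M\}$. By \eqref{eq:counts} and \eqref{eq:light}, $\E t_i^2=o(n^{-2})$. Consider the part of $V_{ij}$ that does not come from spikes. Since $|\mu_0|\le\theta$, its conditional mean and variance are at most $t_i+t_j$ in absolute value. By Taylor's formula, deleting it changes $r_{ij}$ by $O(t_i+t_j)$.

Now use \eqref{eq:smoothK}, and the fact that the laws of $\zeta_0$ and $\xi$ are at distance $\varepsilon_0$. For regular $\cS$, the probability $r_{ij}$ differs from its counterpart in $Q^\cS$ by $O(t_i+t_j)+o(1/n)$. On pairs of hubs there is a further error $O(n^{-1/4+\delta})$. The expected sum of the squared differences is $o(1)$. Apply (F1), and average over $\mathcal L$ given $\cS$. \qed

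\section{Proofs of the main results}\label{sec:final}

\subsection{Proof of Theorem~\ref{thm:master}}

\begin{lemma}\label{lem:hub}
Fix $0\le\lambda<1$ and put $\eta=(1-\lambda)/4$. Let $n/2\le m\le n$, and suppose
\[
\frac{(p'-p)^2}{p(1-p)}\le\frac{(2\lambda+o(1))\log n}n .
\]
Modify $G(m,p)$ by using probability $p'$ for all edges at one uniformly chosen vertex. The resulting law is within $O(n^{-\eta^2})$ of $G(m,p)$.
\end{lemma}

\begin{proof}
Take expectations under $G(m,p)$. The likelihood ratio is $m^{-1}\sum_iL_i$, where $L_i$ is the ratio when vertex $i$ is chosen. Put $L_i'=L_i\one\{L_i\le n^{1-\eta}\}$. A second-order expansion on each edge gives $\E L_i^{1+\eta}\le n^{\eta(1+\eta)\lambda+o(1)}$. Hence
\[
\E(L_i-L_i')\le n^{-\eta(1-\eta)}\E L_i^{1+\eta}\le n^{-2\eta^2+o(1)}\le n^{-\eta^2}.
\]
Also $\Var L_i'\le n^{1-\eta}$. For $i\ne j$, the variables $L_i'$ and $L_j'$ are independent given $A_{ij}$. Their conditional means are $1+O(|p'-p|+n^{-\eta^2})$. Therefore $\Var(m^{-1}\sum_iL_i')\lesssim n^{-\eta}+n^{-2\eta^2}$, and the lemma follows from Cauchy--Schwarz.
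\end{proof}

Let $E_c$ be the event that some $|x_{ik}|$ exceeds $cu$. Since $cu>M$, it is determined by $\cS$. Its probability is $1-e^{-\Lambda(c)}+o(1)$. By Proposition~\ref{prop:red}, we may replace $P$ by the mixture of the laws $Q^\cS$ over regular $\cS$.

\paragraph{Impossibility: $c<c_*$.}
Put $\lambda=(c/c_*)^4$ and $\eta=(1-\lambda)/4$, and choose $\delta\le\eta^2/5$ in Section~\ref{sec:red}. Condition on regularity, on $E_c^c$, and on the columns and values of the spikes. Then $(I_1,\dots,I_N)$ is a uniformly random tuple of distinct vertices.

Start from $G(n,p)$ and introduce the hubs in order. Given $I_1,\dots,I_{l-1}$, hub $l$ is uniform among the other vertices, and it changes only the graph on those vertices. By \eqref{eq:shift}, Lemma~\ref{lem:hub} applies with $p'=p(a_l)$. The total cost is $O(n^{4\delta-\eta^2})=o(1)$. Hence $\TV\le\PP[E_c]+o(1)$.

\paragraph{Detection: $c>c_*$.}
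Let $h=\sqrt{2p(1-p)n\log n}$, and reject $Q$ when $\max_i|\deg(i)-(n-1)p|>(c/c_*)h$. By Bernstein's inequality and a union bound, this has probability $o(1)$ under $Q$.

For regular $\cS$ in $E_c$, \eqref{eq:shift} shows that some hub has an expected degree under $Q^\cS$ at distance at least $((c/c_*)^2-o(1))h$ from $(n-1)p$. The variance of this degree is at most $n=o(h^2)$. So the test rejects with probability at least $\PP[E_c]-o(1)$ under $P$. \qed

\subsection{Proofs of Theorems~\ref{thm:iff} and~\ref{thm:power}}
We use the identity
\begin{equation}\label{eq:id}
nd\,u^{-\alpha}(\log n)^{\alpha/4}=\big(d/n^{\gamma(\alpha)}\big)^{1-\alpha s},
\end{equation}
in which $1-\alpha s<0$ for $\alpha>2$.

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
(a) Under \eqref{eq:tail}, all moments of order below $\alpha_s$ are finite. Suppose $y=d/n^{\gamma_s}\to\infty$. Then $\log u/\log n\lesssim\log y$, so \eqref{eq:id} gives $\Lambda(c)\lesssim y^{1-\alpha_ss}(\log y)^{\alpha_s/4}\to0$ for each $c>0$. Theorem~\ref{thm:master} yields $\TV\to0$. Since $\alpha_s>3$, the detection statement follows from Proposition~\ref{prop:tri}.

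(b) Let $\alpha=\min\{\alpha_s,\sup\{\beta:\E|\xi|^\beta<\infty\}\}>2$, and put
\[
w(t)=\PP[|\xi|>t]\,t^\alpha(\log t)^{-\alpha/4}.
\]
If $\alpha=\alpha_s$, the failure of \eqref{eq:tail} gives $t_j\to\infty$ with $w(t_j)\to\infty$. If $\alpha<\alpha_s$, all moments above $\alpha$ are infinite, which gives $t_j\to\infty$ with $w(t_j)\ge t_j^{-o(1)}$. In either case choose $y_j>0$ with $|\log y_j|=o(\log t_j)$ and $w(t_j)y_j^{1-\alpha s}\to\infty$. In the first case we also arrange $y_j\to\infty$.

Set $d=\lceil y_jn^{\gamma(\alpha)}\rceil$, and take the largest $n$ for which $2c_*u\le t_j$. Since $s\gamma(\alpha)\ge3/4$, we have $u\asymp t_j$ and $\log n\asymp\log t_j$. The hypotheses of Theorem~\ref{thm:master} hold along this sequence. By \eqref{eq:id}, $\Lambda(2c_*)\gtrsim w(t_j)y_j^{1-\alpha s}\to\infty$, so $\TV\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
For $y\in(0,\infty]$, Theorem~\ref{thm:master} applies because $\gamma(\alpha)>\gamma_s$. By \eqref{eq:id}, $\Lambda(c)\to c_\xi c^{-\alpha}y^{1-\alpha s}$. Let $c\to c_*$ from both sides.

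For $y=0$, fix $y'>0$. Since $d\to\infty$, there are $n'\le n$ with $n'\to\infty$ and $d/d_*(n')\to y'$. Restricting the graph to $n'$ vertices cannot increase total variation. Apply the case already proved, and let $y'\downarrow0$.
\end{proof}

\appendix
\section{Useful facts}\label{app}

\paragraph{(F1)} By Pinsker's inequality and $\mathrm{KL}\le\chi^2$ on each edge,
\[
\TV\Big(\bigotimes_e\Bern(r_e),\bigotimes_e\Bern(q_e)\Big)^2\le\sum_e\frac{(r_e-q_e)^2}{q_e(1-q_e)} .
\]

\paragraph{(F2)} This is the Berry--Esseen theorem in Lyapunov's form \cite[Section~18]{BR}. Let $2<\nu\le3$. Let $X_k$ be independent vectors in $\R$ or $\R^2$ whose sum $X$ has covariance at least $I/2$, and let $X'$ be Gaussian with the same mean and covariance. Then, uniformly over convex Borel sets $B$,
\[
|\PP[X\in B]-\PP[X'\in B]|\lesssim\sum_k\E\|X_k-\E X_k\|^\nu .
\]
A function $F$ of bounded variation is a constant plus a finite signed mixture of indicators of half-lines. So the same bound holds for the test functions $F(a)$ on $\R$ and $F(a)F(b)$ on $\R^2$, with a constant depending on the supremum and variation of $F$.

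\paragraph{(F3)} Let $X$ be a constant plus a sum of independent terms bounded by $b$ in absolute value. Expanding the fourth moment gives $\|X\|_{L^4}\lesssim\|X\|_{L^2}+b$. The usual bound on the moment generating function of each term gives $\E e^{t|X|}=O(1)$ whenever $t(\|X\|_{L^2}+b)=O(1)$.

\end{document}
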